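# Exact Weighted Conformal Prediction Is Sketched Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched calibration runs weighted conformal prediction with the likelihood ratio of compressed covariates, and loses no coverage when the leakage of the sketch is zero. We ask which other weights give exact coverage, and prove that there are none. Fix one source, one target and one score. If the randomised weighted rule is exact at every level and calibration size $m$, then its weight function is the ratio of a sketch with zero score leakage. This holds for all bounded weights and, when the true ratio is bounded, for all square-integrable weights. The proof identifies the leading term of the coverage error at every order in $1/m$ with a moment of the leakage. It also gives a dichotomy: the error either vanishes identically or is at least a fixed power of $1/m$. If validity is required for every score of the response, the converse needs no moment condition. The dichotomy does need one: under a Gaussian mean shift, a coordinate sketch can have leakage arbitrarily close to one while its coverage error decays faster than every power of $1/m$.

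## 1 Introduction

Weighted conformal prediction [14] restores coverage under covariate shift by weighting the calibration scores with the likelihood ratio $w$. In its randomised form it covers with probability exactly $1-\alpha$. Because $w$ can be very variable, it is often replaced by a clipped, tempered, estimated or balancing weight. Pournaderi [10] studies another replacement, the ratio $w_Z$ of a sketch $Z=T(X)$. The loss of coverage is then at most the *leakage*, the average total-variation change in the law of the response, or of the score, given $Z$.

This looks like one device among many, and the bound can be very loose. Coverage for a given score would seem to require only that the weights reproduce the target law of that score. This balancing condition is linear in the weights and typically has many solutions.

**A simple example.** Suppose there is no shift and the score is continuous and independent of the covariates, so that every weight function is balancing. Let the weight be $1$ or $9$ with equal probability, and take one calibration point. For $\alpha\le0.1$, the randomised rule misses only when the test score is the larger of the two. With $V_0,V_1$ the test and calibration weights, its miscoverage is
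$$\frac\alpha2\,\mathbb E\frac{V_0+V_1}{V_0}=\frac{17}{9}\,\alpha .$$
A nominal $90\%$ set covers $81\%$ of the time.

**The question.** Balance is therefore not enough. But marginal coverage averages over all the weights, so errors at different weight values might cancel. Can wrong weights be exact through such a cancellation? In particular, can a sketch leak without any effect on coverage?

**This paper.** We give three results.

1. **A converse to sketched calibration (Theorems 4.3 and 4.7).** Under a tail condition, a weight function is exact for a given score if and only if it is the ratio of a sketch with zero score leakage. With no tail condition, it is valid for all scores of the response if and only if it is the ratio of a sketch with zero response leakage.
2. **The coverage error at every order (Theorem 4.2).** The first nonzero moment of the leakage gives the order of the error in $1/m$ and its limiting shape in $\alpha$. Balance is the vanishing of moment zero.
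3. **How well leakage can hide (Theorem 6.1).** Every order occurs with leakage close to one. With lognormal weights the error can be nonzero and smaller than every power of $1/m$, uniformly in $\alpha$.

**Organisation.** Sections 2 and 3 give the context and definitions. Section 4 proves the expansion and the converses, Section 5 works out the Gaussian model, Section 6 gives the extremal examples, and Section 7 lists open problems. The appendices contain the remaining proofs.

## 2 Related work

Validity with the true ratio is due to Tibshirani et al. [14], and randomisation to obtain equality goes back to Vovk et al. [15]. For other weights there are upper bounds on the coverage loss in terms of total variation [2, 7, 9], and score-specific refinements [10, 11]. The sufficiency of zero leakage is from [10]. Gazin [4] and Pournaderi [12] obtain limit theorems at the scale $m^{-1/2}$ that allow misspecified or estimated weights. The non-nominal centring in those theorems corresponds to the case $j=0$ of Theorem 4.2. These works do not give a necessary and sufficient condition for exactness.

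The closest converses are universality theorems. They characterise the rules valid under every exchangeable law [1, 15], or under every weighted-exchangeable law with a given ratio (Li [8]). Their hypotheses allow the data law to be concentrated on a chosen sample. Here the law is fixed, and only marginal coverage probabilities are constrained. Clivio et al. [3] characterise the representations that leave a weighted mean unbiased, which is again a condition of order zero.

The observation that a ratio can serve as its own sketch is the balancing property of the propensity score [13]. We also use Lagrange's inversion formula, Hardy's criterion for the moment problem [5], and the periodic perturbation of the lognormal law due to Stieltjes and Heyde [6].

## 3 Background: weighted conformal prediction and leakage

### 3.1 Setting and conventions

The calibration pairs $(X_i,Y_i)_{i=1}^m$ are i.i.d. from $P$. The independent test pair $(X_0,Y_0)$ has law $Q$, where $\mathrm dQ=w(x)\,\mathrm dP$. A score $S=S(X,Y)$ is fixed.

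Ties are broken by independent uniform variables, one for each point. Equivalently, $S$ is replaced by its randomised probability integral transform under $P$. This does not change $\mathbb E_P[w\mid Z,S]$ for any function $Z$ of $X$, so we may assume that $S$ has no atoms.

A *weight function* is a measurable $v:\mathcal X\to[0,\infty)$ that is not $P$-a.s. zero, and $V=v(X)$. Only its values up to a constant factor matter. When $\mathbb E_PV$ is finite we normalise it to one and put
$$\mathrm d\widetilde Q=V\,\mathrm dP,\qquad \nu=Q-\widetilde Q=(w-V)P .$$
We write $\nu_\pm=(w-V)_\pm P$ and $|\nu|=\nu_++\nu_-$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(\alpha)$.

### 3.2 The randomised weighted rule

Let $U$ be an independent uniform variable on $[0,1]$. The weighted conformal p-value is
$$p_m=\frac{\sum_{i=1}^mV_i\mathbf 1\{S_i>S_0\}+UV_0}{\sum_{i=0}^mV_i},$$
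with $p_m=1$ if the denominator is zero. The prediction set covers $Y_0$ when $p_m>\alpha$. Setting $U=1$ gives the usual conservative rule. The excess miscoverage is
$$e_m(\alpha)=\mathbb P\{p_m\le\alpha\}-\alpha\qquad(0\le\alpha\le1),$$
extended by zero to $\mathbb R$. We call $v$ **exact** for $S$ if $e_m\equiv0$ for every $m\ge1$.

If the test pair is drawn from $\widetilde Q$, then $p_m$ is uniform [8, 14]. Indeed, given the unordered sample, each point is the test point with probability equal to its normalised weight. The corresponding ranges of $p_m$ are intervals of those same lengths, and they partition $[0,1]$.

### 3.3 Sketches

A sketch is a measurable map $T$ into a standard Borel space. With $Z=T(X)$, its ratio is $w_Z(Z)=\mathbb E_P[w\mid Z]$. The response and score leakages of [10] can be written as
$$\Delta_T=\tfrac12\mathbb E_P\bigl|\mathbb E_P[w\mid Z,Y]-w_Z(Z)\bigr|,\qquad
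\Delta_{T,S}=\tfrac12\mathbb E_P\bigl|\mathbb E_P[w\mid Z,S]-w_Z(Z)\bigr|. \tag{1}$$

## 4 Exact weights are sketched ratios

### 4.1 The moments of the leakage

Let $H(s)=\widetilde Q\{S>s\}$. This function is continuous, and $H(S)$ is uniform under $\widetilde Q$.

**Definition 4.1 (Leakage moments).** If $\int V^j\,\mathrm d|\nu|<\infty$, put
$$\Lambda_j(\alpha)=\mathbb E_P\bigl[(w-V)V^j\,\mathbf 1\{H(S)\le\alpha\}\bigr],\qquad\alpha\in\mathbb R .$$

The function $\Lambda_j$ vanishes on $(-\infty,0)$ and is constant on $[1,\infty)$. For $j\ge1$ it is continuous, because $V^j|\nu|\ll\widetilde Q$. Moreover,
$$\Lambda_j\equiv0\quad\Longleftrightarrow\quad\mathbb E_P[(w-V)V^j\mid S]=0\ \text{ a.s.} \tag{2}$$
The implication from right to left is immediate. For the other, the events $\{S>s\}$ and $\{H(S)\le H(s)\}$ differ only within $\{H(S)=H(s)\}$. That set is null for $V^j|\nu|$ when $j\ge1$, and also when $j=0$ and $\Lambda_0\equiv0$. In particular, $\Lambda_0\equiv0$ is the balancing condition.

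Define
$$\kappa_j(\alpha)=\mathbb E(\alpha-U)^j=\frac{\alpha^{j+1}-(\alpha-1)^{j+1}}{j+1}.$$

**Theorem 4.2 (The leading term of the coverage error).** Let $j\ge0$. Suppose that $\int V^j\,\mathrm d|\nu|<\infty$ and $\Lambda_i\equiv0$ for all $i<j$. Then
$$m^je_m\ \longrightarrow\ \frac{\kappa_j}{j!}\,\Lambda_j^{(j)}$$
in the sense of distributions. That is, for every $\phi\in C_c^\infty(\mathbb R)$,
$$\lim_{m\to\infty}m^j\int\phi\,e_m\,\mathrm d\alpha=\frac{(-1)^j}{j!}\int_{\mathbb R}(\kappa_j\phi)^{(j)}\Lambda_j\,\mathrm d\alpha. \tag{3}$$
The limit is zero for every $\phi$ if and only if $\Lambda_j\equiv0$.

*Proof. Step 1: expansion in the test weight.* Put $g(p)=\int_p^\infty\phi$. For $r\in[0,1]$ and $x\ge0$, let
$$p=\frac{r+Ux}{1+x},\qquad\psi(r,x)=\mathbb E_U\,g(p).$$
Then $\partial_xp=(U-p)\,\partial_rp$. For fixed $U$, set $g_0=g$ and choose $g_i$ with $g_i'(t)=(U-t)^ig'(t)$. The chain rule gives $\partial_x[g_i(p)]=\partial_r[g_{i+1}(p)]$. By induction we obtain Lagrange's formula,
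$$\partial_x^i[g(p)]=\partial_r^i[g_i(p)]=(1+x)^{-i}g_i^{(i)}(p).$$
Since $p\in[0,1]$, each of these derivatives is bounded. Taylor's theorem gives
$$\psi(r,x)=\sum_{i<j}a_i(r)x^i+x^j\rho_j(r,x),$$
where $\rho_j$ is bounded and continuous, $\rho_j(r,0)=a_j(r)$, and
$$a_i(r)=\frac{(-1)^i}{i!}\int_r^\infty(\kappa_i\phi)^{(i)}\,\mathrm d\alpha\qquad(i\ge0). \tag{4}$$

*Step 2: separating the test point.* Let
$$W_m=\sum_{i=1}^mV_i,\qquad R_m(s)=\frac1{W_m}\sum_{i=1}^mV_i\mathbf 1\{S_i>s\}.$$
For small $\lambda>0$ we have $e^{\lambda/2}\mathbb E_Pe^{-\lambda V}<1$. Hence $\mathbb P\{W_m<m/2\}\le e^{-cm}$ for some $c>0$. Write $\mathbb E_m$ for integration over the calibration sample restricted to $\{W_m\ge m/2\}$.

On this event, $p_m$ is the quantity $p$ of Step 1 with $r=R_m(S_0)$ and $x=V_0/W_m$. Also, $\int\phi\,e_m$ is the mean of $g(p_m)$ with test law $Q$ minus its mean with test law $\widetilde Q$. Therefore
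$$\begin{aligned}
\int\phi\,e_m\,\mathrm d\alpha={}&\sum_{i<j}\int V^i\,\mathbb E_m\bigl[W_m^{-i}a_i(R_m(S))\bigr]\,\mathrm d\nu\\
&+\int V^j\,\mathbb E_m\bigl[W_m^{-j}\rho_j(R_m(S),V/W_m)\bigr]\,\mathrm d\nu+O(e^{-cm}).
\end{aligned}\tag{5}$$
This identity needs only the moments of $|\nu|$ of order below $j$, because its last integrand is a bounded function minus the preceding ones.

*Step 3: the limit.* Each term of the sum in (5) integrates $V^i$ times a bounded function of $S$, so it vanishes by (2). After multiplication by $m^j$, the last integrand is dominated by $2^j\|\rho_j\|_\infty V^j$. By the law of large numbers it converges to $V^ja_j(H(S))$. The limit is thus $\int V^ja_j(H(S))\,\mathrm d\nu$, which equals the right side of (3) by (4) and Fubini's theorem.

*Step 4: the limit determines $\Lambda_j$.* Suppose that the limit is zero. If $j=0$, then $\Lambda_0=0$ almost everywhere, and so everywhere by right-continuity.

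Let $j\ge1$. The polynomial $\kappa_j$ has no real zero other than possibly $\frac12$. Hence $\Lambda_j^{(j)}=0$ on each side of $\frac12$, and the continuous function $\Lambda_j$ is a polynomial on each side. The left polynomial vanishes on $(-\infty,0)$, so it is zero. The right one is constant on $[1,\infty)$, so it is constant. Continuity at $\frac12$ makes this constant zero. ∎

### 4.2 Main result

**Assumption 1 (Tails).** $\mathbb E_PV^2$ and $\mathbb E_QV$ are finite, and for some $c>0$ at least one of $\mathbb E_Pe^{c\sqrt w}$ and $\mathbb E_Pe^{c\sqrt V}$ is finite.

The assumption holds for every bounded $v$, whatever the shift. If $w$ is bounded, it holds for every square-integrable $v$.

**Theorem 4.3 (Exactness is equivalent to zero leakage).** Fix $P$, $Q$ and the score. Under Assumption 1 the following are equivalent.

- (a) The weight function $v$ is exact.
- (b) For every $j\ge0$, $\ \liminf_{m\to\infty}m^j\int_0^1|e_m(\alpha)|\,\mathrm d\alpha=0$.
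- (c) $\mathbb E_P[w\mid V,S]=V$ almost surely.
- (d) There is a sketch $T$ with $V=w_Z(T(X))$ almost surely and $\Delta_{T,S}=0$.

The implications (c) ⇔ (d) ⇒ (a) ⇒ (b) do not need Assumption 1.

Theorem 4.2 uses moments of every order, which Assumption 1 does not provide. The next lemma shows that accurate coverage supplies them. It is proved in Appendix A.

**Lemma 4.4 (One more moment).** Let $j\ge2$ and suppose (b) holds. Suppose also that $\int V^{j-1}\mathrm d|\nu|<\infty$ and $\Lambda_i\equiv0$ for $i<j$. If one of $\int V^j\mathrm d\nu_+$ and $\int V^j\mathrm d\nu_-$ is finite, so is the other.

*Proof of Theorem 4.3.* Under (d), formula (1) gives $\mathbb E_P[w\mid Z,S]=V$. Since $V$ is a function of $Z$, the tower property gives (c). Under (c), the sketch $T=v$ has ratio $\mathbb E_P[w\mid V]=V$ and zero score leakage, which is (d).

Condition (c) says that $(V,S)$ has the same law under $Q$ and $\widetilde Q$. The p-value depends on the test point only through this pair, so (c) implies (a). Clearly (a) implies (b).

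Assume (b). We have $V<w$ almost everywhere for $\nu_+$, and also $\nu_+\le wP$ and $\nu_-\le VP$. By Assumption 1,
$$\int e^{c\sqrt V/2}\,\mathrm d\nu_+<\infty\qquad\text{or}\qquad\int e^{c\sqrt V/2}\,\mathrm d\nu_-<\infty. \tag{6}$$

We show by induction that $\int V^j\mathrm d|\nu|<\infty$ and $\Lambda_j\equiv0$ for every $j$. Integrability follows from Assumption 1 for $j\le1$, and from (6) and Lemma 4.4 for $j\ge2$. Theorem 4.2 then applies. Its limit is zero by (b), so $\Lambda_j\equiv0$.

Now fix a Borel set $A$. By (2), the restrictions of $\nu_+$ and $\nu_-$ to $\{S\in A\}$ give $V$ the same moments. They therefore give the same integral to
$$\cosh(t\sqrt V)=\sum_{j\ge0}\frac{t^{2j}V^j}{(2j)!},$$
and by (6) this integral is finite for $|t|\le c/2$. Thus the two symmetrised laws of $\pm\sqrt V$ have the same moment generating function near zero, and they coincide. This is Hardy's criterion. It follows that $\nu\{V\in A',\,S\in A\}=0$ for all Borel $A,A'$, which is (c). ∎

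The equivalence of (a) and (b) is a dichotomy. Under Assumption 1, a weight function that is not exact has $\int|e_m|\ge c\,m^{-j}$ for some $j$, some $c>0$ and all large $m$. In particular, exactness at infinitely many calibration sizes implies exactness at all of them. If $V$ takes $k$ values, one can take $j\le k-1$, because $1,V,\dots,V^{k-1}$ span the functions of $V$.

In practice only small values of $\alpha$ are used. Exactness at those levels already forces zero leakage on the corresponding tail of the score.

**Proposition 4.5 (Small levels).** Let $v$ be bounded and $0<\alpha_0\le\frac12$. If $e_m$ vanishes on $(0,\alpha_0)$ for infinitely many $m$, then $\mathbb E_P[w\mid V,S]=V$ almost surely on $\{H(S)<\alpha_0\}$.

*Proof.* Appendix A. ∎

**Remark 4.6 (The non-randomised rule).** Take $U=1$, and let $e_m$ be the miscoverage under $Q$ minus the miscoverage under $\widetilde Q$. The proof of Theorem 4.2 is unchanged, with $\kappa_j(\alpha)=(\alpha-1)^j$ and with $1$ in place of $\frac12$ in Step 4. So, for bounded $v$, the usual rule has the same coverage under the target and the surrogate at all $m$ and $\alpha$ if and only if (c) holds.

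### 4.3 All scores of the response

If the weights must work for every score of the response, the tail condition can be dropped, and one-sided validity is enough.

**Theorem 4.7 (A converse without moment conditions).** For an arbitrary weight function $v$, the following are equivalent.

- (a) The randomised rule covers with probability at least $1-\alpha$ for all $m$, all $\alpha$ and all scores of the form $s(y)$.
- (b) The function $v$ is exact for all scores of the form $s(v(x),y)$.
- (c) The function $v$ is a.s. proportional to the ratio of a sketch with $\Delta_T=0$.

*Proof.* Under (c), after normalisation, $\mathbb E_P[w\mid Z,Y]=V$. The tower property gives condition (c) of Theorem 4.3 for every score in (b), and hence exactness. Clearly (b) implies (a). Assume (a).

*Step 1: validity implies exactness.* Suppose $Q\{V=0\}>0$, and take the constant score with $m=1$. With positive probability, $V_0=0<V_1$ and the test point ranks above the calibration point. Then $p_1=0$, which contradicts validity. Hence $V_0>0$ a.s.

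Reversing the score, the tie-breakers and $U$ turns $p_m$ into $1-p_m$. Both are valid p-values, so $p_m$ is uniform.

Put $\pi_i=V_i/\sum_{l=0}^mV_l$, and let $I_i$ indicate that point $i$ ranks above the test point. Then
$$p_m-\tfrac12=\sum_{i=1}^m\pi_i(I_i-\tfrac12)+\pi_0(U-\tfrac12). \tag{7}$$

For $\lambda>0$ let $L(\lambda)=\mathbb E_Pe^{-\lambda V}$ and $N(\lambda)=\mathbb E_Qe^{-\lambda V}$. We use the following fact twice. If $f$ is continuous and integrable on $(0,\infty)$ and $\int fL^{m-1}\mathrm d\lambda=0$ for all $m\ge1$, then $f=0$. Indeed, $L$ is strictly decreasing, and the image of $f\,\mathrm d\lambda$ under $L$ is a finite signed measure on $[0,1]$ whose moments all vanish.

*Step 2: the variance.* For the constant score, the $I_i$ are independent of the weights, with variances $\frac14$ and covariances $\frac1{12}$. Use (7) and $t^{-2}=\int_0^\infty\lambda e^{-\lambda t}\mathrm d\lambda$ to get
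$$0=\mathbb E(p_m-\tfrac12)^2-\tfrac1{12}=\frac m6\,\mathbb E[\pi_1(\pi_1-\pi_0)]=\frac m6\int_0^\infty\lambda\,(NL''-N'L')\,L^{m-1}\,\mathrm d\lambda .$$
The two parts of the integral equal $\mathbb E\pi_1^2$ and $\mathbb E\pi_0\pi_1$, so both are finite. Hence $NL''=N'L'$, which means $N=-cL'$ for a constant $c>0$. Letting $\lambda\downarrow0$ shows that $\mathbb E_PV=1/c$ is finite. After normalisation,
$$\mathbb E_Qe^{-\lambda V}=\mathbb E_P[Ve^{-\lambda V}]. \tag{8}$$

*Step 3: the mean.* For any score for which $v$ is exact, (7) and $t^{-1}=\int_0^\infty e^{-\lambda t}\mathrm d\lambda$ give
$$0=\mathbb Ep_m-\tfrac12=m\int_0^\infty\mathbb E\bigl[V_1e^{-\lambda(V_0+V_1)}(I_1-\tfrac12)\bigr]L^{m-1}\,\mathrm d\lambda .$$
The integral converges absolutely, since $\mathbb E\pi_1\le1$. Consequently
$$\mathbb E\bigl[V_1e^{-\lambda(V_0+V_1)}(I_1-\tfrac12)\bigr]=0\qquad(\lambda>0). \tag{9}$$
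For the score $\mathbf 1_A(y)$, averaging $I_1-\frac12$ over the tie-breakers gives $\frac12(\mathbf 1_A(Y_1)-\mathbf 1_A(Y_0))$. By independence and (8), equation (9) becomes
$$\mathbb E_P[we^{-\lambda V}\mathbf 1_A(Y)]=\mathbb E_P[Ve^{-\lambda V}\mathbf 1_A(Y)].$$
Uniqueness of Laplace transforms gives $\mathbb E_P[w\mid V,Y]=V$. So $T=v$ has ratio $V$ and $\Delta_T=0$. ∎

### 4.4 What exactness excludes, and what it costs

*Clipping.* Let $v=w\wedge M$, and suppose that $\{w>M\}$ and $\{0<w<M\}$ both have positive probability. On the second set $V$ determines $w$, and $V>w$ after normalisation. Thus $\mathbb E_P[w\mid V]\ne V$. By Theorem 4.3, clipping is not exact for any score or any response kernel.

*Pivotal scores.* Suppose the law of $S$ given $X=x$ does not depend on $x$. All integrable weights are then balancing, which is one side of the double robustness of [7]. The ranks have the same law as for a constant score. Steps 1 and 2 above therefore show, without moment conditions, that $v$ is exact if and only if $\mathbb E_P[w\mid V]$ is proportional to $V$. When $V,w\in L^2(P)$, Theorem 4.2 gives
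$$m\,e_m\ \longrightarrow\ (\tfrac12-\alpha)\bigl(\mathbb E_PV^2-\mathbb E_QV\bigr)\qquad\text{on }(0,1)$$
in the sense of (3). Overdispersed weights undercover at first order for $\alpha<\frac12$, even with a pivotal score.

The converse also shows that exactness can force the full chi-square cost when much cheaper weights are nearly exact.

**Corollary 4.8 (The price of exactness).**

- (i) Suppose $S$ given $X=x$ has law $(1-\eta(w(x)))F_0+\eta(w(x))F_1$. Here $F_0\ne F_1$, and $\eta$ is a strictly increasing $[0,1]$-valued function on an interval containing the values of $w$. Then every exact weight function satisfying Assumption 1 has $V=w$.
- (ii) For every $K$ there is a three-point problem in which every exact weight function has $\mathbb E_PV^2\ge K$, while some $V\le10/3$ satisfies
$$\sup_\alpha|e_m(\alpha)|\le\frac{20}{3m}+e^{-3m/80}\qquad\text{for all }m.$$

*Proof.* (i) Choose $A$ with $F_0(A)\ne F_1(A)$. Test Theorem 4.3(c) against $\mathbf 1_A(S)$ and against $\eta(V)$. This gives $\mathbb E_P[(w-V)\eta(w)]=0$ and $\mathbb E_P[(w-V)\eta(V)]=0$. So the nonnegative variable $(w-V)(\eta(w)-\eta(V))$ has mean zero, and $V=w$.

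(ii) Take $P_X=(\frac34-\delta,\frac14,\delta)$ with $0<\delta<\frac14$, and let $Q_X$ be uniform. The three values of $w$ are increasing. Give them the mixture weights $0,\frac23,1$, with $F_0,F_1$ continuous. By (i), exactness forces $\mathbb E_PV^2=\mathbb E_Pw^2\ge1/(9\delta)$.

Now take the weights with $\widetilde Q_X=(\frac16,\frac56,0)$, which are at most $B=10/3$. The mean mixture weight is $\frac59$ under both $Q$ and $\widetilde Q$, so the two test points can be coupled to have the same score. The p-values then differ by at most $B/W_m$, and one of them is uniform. Hence $|e_m|\le2B/m+\mathbb P\{W_m<m/2\}$. The last probability is at most $e^{-m/(8B)}$ by the Chernoff bound. ∎

## 5 The Gaussian single-index model

Take $P_X=N(0,I_d)$, $Q_X=N(\mu a,I_d)$ and $Y=\langle\beta,X\rangle+\sigma\xi$, where $\sigma>0$ and $\xi$ is independent standard normal noise. Use the signed residual $S=Y-\langle\theta,X\rangle$ and the log-linear weights
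$$V=e^{\langle b,X\rangle-\|b\|^2/2}.$$
This family contains the tempered ratios, the logistic-regression estimates and the ratios of linear sketches. Assumption 1 generally fails here, but the first two leakage moments decide exactness. Put $\gamma=\beta-\theta$, $s^2=\sigma^2+\|\gamma\|^2$ and $\tau=\langle\gamma,b\rangle/s$.

**Proposition 5.1.** The following hold, with limits on $(0,1)$ in the sense of (3).

- (i) $e_m\to\Phi\bigl(z_\alpha+\langle\gamma,\mu a-b\rangle/s\bigr)-\alpha$.
- (ii) If $\mu a-b$ is orthogonal to $\gamma$, then
$$m\,e_m\ \longrightarrow\ (\tfrac12-\alpha)\bigl(e^{\|b\|^2}-e^{\mu\langle a,b\rangle}\bigr)\,e^{-\tau z_\alpha-\tau^2/2}.$$
- (iii) The weights are exact if and only if $\mu a-b$ is orthogonal to both $\gamma$ and $b$. They are then the ratio of the sketch $x\mapsto\langle b,x\rangle$.

*Proof.* We have $\widetilde Q_X=N(b,I_d)$. Under the covariate law $N(u,I_d)$, the event $\{H(S)\le\alpha\}$ has probability $\Phi(z_\alpha+\langle\gamma,u-b\rangle/s)$. Taking $u=\mu a$ gives $\Lambda_0$, and hence (i).

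Completing the square,
$$wV\,P_X=e^{\mu\langle a,b\rangle}N(\mu a+b,I_d),\qquad V^2P_X=e^{\|b\|^2}N(2b,I_d).$$
Under the hypothesis of (ii), it follows that $\Lambda_1(\alpha)=(e^{\mu\langle a,b\rangle}-e^{\|b\|^2})\,\Phi(z_\alpha+\tau)$. The limit in (ii) is $\kappa_1\Lambda_1'$.

Both limits vanish only under the conditions in (iii). Under those conditions $(\langle b,X\rangle,S)$ has the same law under $Q$ and $\widetilde Q$. This gives exactness and identifies the sketch. ∎

## 6 Large leakage can hide behind every power of $1/m$

Under Assumption 1, a failure of Theorem 4.3(c) always shows in the coverage at some order. The size of the leakage gives no control of that order.

**Theorem 6.1 (Hidden leakage).** Fix $\varepsilon\in(0,\frac12)$ and $j\ge1$. For each property below there are a covariate-shift problem with score $S=Y$ and a sketch with $\Delta_T=\Delta_{T,S}=(1-2\varepsilon)^2$ whose sketched rule has that property.

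- (a) The ratio $w$ is bounded, the sketch takes $j+1$ values, and $m^je_m$ has a nonzero limit in the sense of (3).
- (b) The ratio $w$ is bounded and $\sup_\alpha|e_m(\alpha)|=O(m^{-j/2})$.
- (c) The shift is a Gaussian mean shift in $\mathbb R^2$, the sketch is the first coordinate, and $\sup_\alpha|e_m(\alpha)|=O(m^{-l})$ for every $l$.

None of the three rules is exact.

**Idea of the construction.** A discarded sign, which the shift reverses with high probability, decides whether the response is high or low. The direction of its effect alternates with the sketched weight. Every fibre then leaks almost completely, but the alternation cancels the moments of the weight. Appendix B gives the proof.

Part (a) shows that the exponent $k-1$ for $k$-valued weights is attained in Theorem 4.2. Part (b) shows that no single $j$ suffices in Theorem 4.3(b). Part (c) shows that the exponential moment in Assumption 1 cannot be replaced by finiteness of all moments.

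**Remark 6.2 (Infinitely many calibration sizes are needed).** Let $v\equiv1$ and let $S=X$ be uniform on $[0,1]$ under $P$. Let $w-1$ be the shifted Legendre polynomial of degree $n+1$, which is bounded by one in absolute value. Given $S_0=s$, the miscoverage is a polynomial in $s$ of degree at most $m$. By orthogonality, $e_m\equiv0$ for all $m\le n$, although the constant sketch leaks.

## 7 Discussion and open problems

**What the converse says.** Under Assumption 1, searching for the least variable exact weights is the same as searching for the cheapest sketch with zero score leakage. Scalar sketches suffice for this search, since one may take $T=v$. The statement concerns exact coverage. It does not exclude weights that are conservative for one particular score, and Corollary 4.8 shows that tolerating an error of order $1/m$ can save an unbounded factor in $\mathbb E_PV^2$.

**Open problems.** First, we do not know whether exactness for a single score implies Theorem 4.3(c) when Assumption 1 fails. Theorem 4.7 settles the version with all response scores, and Section 4.4 settles pivotal scores. Theorem 6.1(c) shows that an expansion in powers of $1/m$ cannot settle the general case. Second, it is open whether the hypothesis of Proposition 4.5, imposed at every $m$, forces zero leakage over the whole range of the score.

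## Appendix A. Proofs of Lemma 4.4 and Proposition 4.5

*Proof of Lemma 4.4.* Choose $\phi$ so that $g(p)=(p-\frac12)^2$ on $[0,1]$. Then
$$\psi(r,x)=\frac{(r-\frac12)^2+x^2/12}{(1+x)^2}.$$
For $x\ge0$, the remainder of $(1+x)^{-2}$ after its Taylor terms of degree below $n$ has sign $(-1)^n$. Apply this with $n=j$ and $n=j-2$ to obtain
$$(-1)^j\rho_j(r,x)\ge0,\qquad(-1)^j\rho_j(r,0)=(j+1)(r-\tfrac12)^2+\frac{j-1}{12}\ge\frac1{12}.$$
Define a function of the test point by
$$K_m=(-1)^jV^j\,\mathbb E_m\bigl[(m/W_m)^j\rho_j(R_m(S),V/W_m)\bigr].$$
Then $0\le K_m\le CV^j$ with $C$ independent of $m$, and $\lim_mK_m\ge V^j/12$ pointwise. Each $K_m$ is $|\nu|$-integrable, by the sentence following (5).

The sum in (5) vanishes by hypothesis. Condition (b) therefore gives a subsequence along which
$$\int K_m\,\mathrm d\nu_+-\int K_m\,\mathrm d\nu_-\longrightarrow0 .$$
One of these two integrals is bounded in $m$, because $K_m\le CV^j$. So the other is bounded along the subsequence. Fatou's lemma shows that its measure integrates $V^j$. ∎

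*Proof of Proposition 4.5.* We show by induction that $\Lambda_j=0$ on $(-\infty,\alpha_0)$. As in (2), this is equivalent to $\mathbb E_P[(w-V)V^j\mid S]=0$ on $\{H(S)<\alpha_0\}$.

Take $\phi$ supported in $(-\infty,\alpha_1)$, where $\alpha_1<\alpha_0$. By (4), every $a_i$ vanishes on $[\alpha_1,\infty)$. In the sum in (5), the region $\{H(S)<\alpha_0\}$ contributes zero by the induction hypothesis. If $H(s)\ge\alpha_0$, the event $R_m(s)<\alpha_1$ requires
$$\sum_{i=1}^mV_i\bigl(\mathbf 1\{S_i>s\}-\alpha_1\bigr)<0 .$$
The summands are bounded and have mean at least $\alpha_0-\alpha_1$. By Hoeffding's inequality, this event has exponentially small probability, uniformly in such $s$.

Thus (3) holds for these $\phi$, and its left side is zero by hypothesis. Since $\kappa_j$ has no zero below $\frac12$, the argument of Step 4 gives $\Lambda_j=0$ on $(-\infty,\alpha_0)$. Finally, $V$ is bounded, so its moments determine its law under any finite measure. The conclusion follows as in Theorem 4.3. ∎

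## Appendix B. Proof of Theorem 6.1

*Construction.* Let $X=(Z,X')$ have independent components under both laws, and let $T(X)=Z$ and $V=w_Z(Z)$. Let $\zeta=\zeta(X')\in\{-1,1\}$ satisfy $P\{\zeta=1\}=\varepsilon$ and $Q\{\zeta=1\}=1-\varepsilon$. Fix a function $f(Z)\in\{-1,1\}$. Given $X$, the response is uniform on:

- $[0,1]$ with probability $\varepsilon$;
- $[3,4]$ with probability $\varepsilon$;
- otherwise $[2,3]$ if $f(Z)\zeta=1$, and $[1,2]$ if $f(Z)\zeta=-1$.

With $h=\mathbf 1_{[2,3]}-\mathbf 1_{[1,2]}$, the image of $\nu$ under $(Z,S)$ is
$$(1-2\varepsilon)^2\,f(z)\,Q_Z(\mathrm dz)\,h(s)\,\mathrm ds. \tag{10}$$
Hence the leakage is $(1-2\varepsilon)^2$. Also, $\Lambda_i\equiv0$ if and only if $c_i:=\mathbb E_Q[f(Z)V^i]$ is zero.

*Three choices.*

(a) Take $X'=\zeta$. Let $Z$ be binomial $(j,\frac12)$ under $Q$, let $P_Z(z)\propto Q_Z(z)/(z+1)$, and let $f(z)=(-1)^z$. Then $V\propto Z+1$, so $c_i$ is a nonzero multiple of the $j$-th finite difference of $(z+1)^i$. This is zero for $i<j$ and nonzero for $i=j$. Theorem 4.2 proves part (a).

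(b) Take $X'=\zeta$. Let $Z$ be uniform on $[-1,1]$ under $Q$, with source density proportional to $1/(z+2)$, so that $V\propto Z+2$. Use the classical Chebyshev sign pattern $f(\cos t)=\operatorname{sign}\sin((j+1)t)$ for $0<t<\pi$. Its sine series contains only multiples of the frequency $j+1$. On the other hand, $\cos^it\,\sin t$ is a sine polynomial of degree $i+1$. Hence $c_i=0$ for $i<j$.

(c) Take $P_X=N(0,I_2)$ and $Q_X=N((1,\mu),I_2)$, where $\Phi(-\mu/2)=\varepsilon$. Put $Z=X_1$, $\zeta=\operatorname{sign}(X_2-\mu/2)$ and $f(z)=\operatorname{sign}\sin(\pi z)$. Then $V=e^{Z-1/2}$, and $V^iQ_Z$ is proportional to $N(i+1,1)$. Since $f$ is odd about every integer, $c_i=0$ for all $i$.

*The uniform bound in (b) and (c).* In both cases $V$ is positive and has a source density of bounded variation. Its characteristic function $\chi$ therefore satisfies $|\chi(t)|\le C/|t|$, and $|\chi(t)|<1$ for $t\ne0$. Near zero, $|\chi(t)|\le1-c't^2$, because the variance is finite and positive. Together these give
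$$|\chi(t)|\le(1+ct^2)^{-1/2}\qquad\text{for some }c>0\text{ and all }t.$$

Suppose $c_i=0$ for $i<j$. Fix $\alpha\in[0,1]$ and a test score $s\in[1,3]$. The event $p_m\le\alpha$ is
$$D_m:=\sum_{i=1}^mV_i\bigl(\mathbf 1\{S_i>s\}-\alpha\bigr)\le(\alpha-U)V_0 .$$
Let $J$ be the set of indices with $Y_i\in[3,4]$ if $\alpha\le\frac12$, and with $Y_i\in[0,1]$ otherwise. Membership of $J$ is independent of the covariates. Given $J$, the terms indexed by $J$ are independent of the other terms. They are independent copies of $V$ multiplied by a common constant of modulus at least $\frac12$.

We have $|J|\ge\varepsilon m/2$ outside an event of probability at most $e^{-\varepsilon m/8}$. For such $J$ and large $m$, Fourier inversion bounds the $j$-th derivative of the conditional distribution function of $D_m$ by
$$\frac{2^j}{2\pi}\int_{\mathbb R}|t|^{j-1}(1+ct^2)^{-\varepsilon m/4}\,\mathrm dt=O(m^{-j/2}),$$
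uniformly in $s$, $\alpha$ and $J$.

Expand that distribution function about zero, evaluate it at $(\alpha-U)V_0$, and integrate against (10). The terms of degree below $j$ vanish because $c_i=0$. The remainder is at most $O(m^{-j/2})\,\mathbb E_QV^j$. This proves the bound in (b). In (c) the argument applies for every $j$.

*Non-exactness.* Suppose one of the three rules were exact. Then (9) would hold with test law $Q$, and it also holds with test law $\widetilde Q$. Subtract the two identities and use (10) and $\int h=0$:
$$\mathbb E_Q[f(Z)e^{-\lambda V}]\cdot\int h(s)\,\mathbb E_P\bigl[Ve^{-\lambda V}\mathbf 1\{S>s\}\bigr]\,\mathrm ds=0\qquad(\lambda>0).$$
The inner expectation is strictly decreasing in $s$ on $[1,3]$, so the second factor is negative. The first factor would then vanish for every $\lambda$, giving $\mathbb E_Q[f(Z)\mid V]=0$. This is impossible, because in each construction $V$ determines $Z$ and $|f|=1$ almost surely. ∎
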